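\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Query Complexity of Sampling Gaussian Mixtures\\ with Centers in a Convex Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
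Gaussian mixtures are the standard motivation for the Schr\"odinger-F\"ollmer
sampler and other samplers designed for nonconvex potentials. We ask how many
evaluations of an unnormalized mixture density any sampler needs. The components
have identity covariance, their number is unrestricted, and their centers lie in
a known compact convex set $\Theta\subset\R^p$. A query returns the exact value
and gradient. Let $\cC$ be the Shannon capacity of the Gaussian channel with
inputs in $\Theta$. For every fixed total variation error in $(0,1)$, we prove
that the optimal number $N$ of queries satisfies
$$
\left(\tfrac14-o(1)\right)\cC\le\log N\le(1+o(1))\,\cC
\qquad\text{as }\cC\to\infty,
$$
uniformly in $p$ and $\Theta$. Neither constant can be improved. For a ball of
large radius $R$ in dimension $p\ge R^4$, the complexity is $e^{R^2/8}$ up to a
power of $R$, the same as for arbitrary $R$-log-Lipschitz perturbations of the
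Gaussian. The lower bound holds although the targets are real analytic. It rests
on a family of mixtures for which a query is answered by one matrix-vector
product and sampling requires finding a hidden diagonal entry.
\end{abstract}

\section{Introduction}\label{introduction}

Many distributions in Bayesian computation are available only through an
unnormalized density, and those with several modes are difficult for local
Markov chains. The Schr\"odinger-F\"ollmer sampler (SFS) of \cite{sfs21} replaces
convergence to equilibrium by a transport over a finite time. Write
$G=N(0,\bI_p)$, let $f=\mathrm{d}\mu/\mathrm{d}G$ be the density ratio of the
target $\mu$, and put $Q_tf(x)=\Ebb f(x+\sqrt tZ)$ with $Z\sim G$. SFS discretizes
F\"ollmer's diffusion \cite{follmer}
\begin{equation}\label{sde}
\mathrm{d}X_t=b(X_t,t)\dd t+\mathrm{d}B_t,\qquad X_0=0,\qquad
b(x,t)=\nabla\log Q_{1-t}f(x),
\end{equation}
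for which $X_1\sim\mu$. It uses steps of size $s$, and estimates the drift at
each step from $m$ evaluations of the density.

Jiao, Kang, Liu and Zhou \cite{jiao21} analyzed this scheme with no convexity
assumption on the potential. They assume that
\begin{itemize}
\item[(\textbf{A1})] both $f$ and $\nabla f$ are Lipschitz,
\item[(\textbf{A2})] $\inf f>0$.
\end{itemize}
For bounded $f$ they obtain the Wasserstein error
$\mathcal{O}(\sqrt{ps})+\mathcal{O}(\sqrt{p/m})$, with constants depending on
$f$. Total variation bounds are given in \cite{wangzhangTV}. Gaussian mixtures
are the example put forward in \cite{jiao21}, and the bound is contrasted there
with the curse of dimensionality of Langevin samplers. This raises a question
about all samplers. How many density evaluations does a Gaussian mixture require?

We answer this question, up to a factor of four in the exponent, for every compact
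convex set $\Theta$ of admissible centers. We consider mixtures of any number of
Gaussians $N(y,\bI_p)$, $y\in\Theta$, accessed through exact values and gradients
of an unnormalized density. Let $\cC$ be the capacity of the channel
$y\mapsto y+Z$ on $\Theta$, and let $N_\varepsilon(\Theta)$ be the number of
queries needed for total variation error $\varepsilon$. For fixed
$\varepsilon\in(0,1)$ and large $\cC$, we prove
$$
c_\varepsilon\,\cC^{-1/4}e^{\cC/4}\le N_\varepsilon(\Theta)
\le e^{\cC+\mathcal{O}_\varepsilon(\sqrt{\cC})}.
$$
Neither the dimension nor the diameter enters except through $\cC$.
High-dimensional balls attain the exponent $1/4$, and long intervals attain the
exponent $1$. We also give mixtures satisfying (\textbf{A1}) and (\textbf{A2}) on
which every sampler needs exponentially many queries in $p$ to reach
Wasserstein error $\sqrt p/10$.

The main contribution is the lower bound. The usual way to prove that nonconvex
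sampling is hard is to alter a fixed density on a small hidden region, so that
queries outside the region reveal nothing
\cite{glr,chak,hezhang,vence}. This is impossible for Gaussian mixtures, since two
of them that agree on an open set are equal. Every component affects every reply,
and exact replies can be combined to isolate arbitrarily small contributions.
We conceal a heavy component by placing light components, with random weights, at
the midpoints of its possible positions.

Section \ref{method} sets up the query model and describes a class on which SFS
is efficient. Section \ref{theory} states the bounds and compares them with
earlier work, and Section \ref{conclusion} lists what remains open. All proofs
are in Appendix \ref{append}.

\section{Schr\"odinger-F\"ollmer sampler and the query model}\label{method}

Let $\varphi_y$ be the density of $N(y,\bI_p)$. For a nonempty compact set
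$\Theta\subset\R^p$ and a probability measure $\nu\in\mathcal{P}(\Theta)$, put
$$
q_\nu=\int\varphi_y\dd\nu(y).
$$
The target $\mu$ has density $q_\nu$. An algorithm knows $\Theta$ and has access
to $F=c_Fq_\nu$, where $\nu$ and $c_F>0$ are unknown. A \emph{query} at
$x\in\R^p$ returns $F(x)$ and $\nabla F(x)$ as exact real numbers. An $n$-query
algorithm is a measurable randomized procedure that makes at most $n$ adaptively
chosen queries, whatever the replies. All other computation is free. Any other
known covariance common to the components is covered by a linear change of
variables.

We write $\TV(P,P')=\sup_A|P(A)-P'(A)|$ and use natural logarithms. Let
$N_\varepsilon(\Theta)$ be the least $n$ for which some $n$-query algorithm has
output law within total variation distance $\varepsilon$ of $\mu$ for every such
$F$. Let $N_{\rm nc}(\Theta)$ be the least $n$ for which some $n$-query algorithm,
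for every such $F$, returns a number in $[c_F/2,2c_F]$ with probability at least
$2/3$.

With $K$ steps, $s=1/K$ and $t_k=ks$, SFS with the exact drift is
\begin{equation}\label{em}
Y_{t_{k+1}}=Y_{t_k}+s\,b(Y_{t_k},t_k)+\sqrt s\,\epsilon_{k+1},\qquad Y_0=0,
\end{equation}
where the $\epsilon_k$ are independent with law $G$. When all centers have the
same norm, each step costs a single query.

\begin{proposition}\label{sphere}
If $\Theta\subset\{y:\|y\|_2=R\}$, then $b(x,t)=x+\nabla F(x)/F(x)$ and
$$
\TV(\Law(Y_{t_K}),\mu)\le\frac{R}{2\sqrt K}.
$$
In particular, $N_\varepsilon(\Theta)\le\lceil R^2/(4\varepsilon^2)\rceil$.
\end{proposition}

\begin{remark}
The idea behind Proposition \ref{sphere} is known. A quadratic tilt is constant on
a sphere, a fact used in \cite{anari} to sample on the hypercube. We record the
proposition because it shows that many well separated modes do not by themselves
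make sampling hard.
\end{remark}

For general $\Theta$, the relevant quantity is the capacity
$$
\cC(\Theta)=\max_{\pi\in\mathcal{P}(\Theta)}I(\pi),\qquad
I(\pi)=\int\KL(\varphi_y\,\|\,q_\pi)\dd\pi(y).
$$
Here $I(\pi)$ is the mutual information between $Y\sim\pi$ and $Y+Z$, with
$Z\sim G$ independent of $Y$. Let $\pi_*$ be a maximizer, which exists by Lemma
\ref{capacity}, and put $q_*=q_{\pi_*}$. This density depends only on $\Theta$.
Our upper bound is attained by importance resampling from $q_*$.

\begin{algorithm}[H]
\caption{Importance resampling from $q_*$}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $x_1,\ldots,x_m$ independently from $q_*$.
\STATE Query $F$ at these points and set $\omega_j=F(x_j)/q_*(x_j)$.
\STATE Draw $J\in\{1,\ldots,m\}$ with probabilities proportional to $\omega_j$.
\STATE Output $x_J$ and $\widehat c=m^{-1}\sum_j\omega_j$.
\end{algorithmic}
\end{algorithm}

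\section{Nonasymptotic bounds on the number of queries}\label{theory}

Below, $c_\varepsilon$ and $C_\varepsilon$ denote positive constants that depend
only on $\varepsilon$.

\begin{theorem}\label{th1}
Let $\varepsilon\in(0,1)$, let $\Theta\subset\R^p$ be compact, and write
$\cC=\cC(\Theta)$.
\begin{itemize}
\item[(i)] If $\Theta$ is convex and $\cC\ge C_\varepsilon$, then
$$
\min\{N_\varepsilon(\Theta),N_{\rm nc}(\Theta)\}
\ge c_\varepsilon\,\cC^{-1/4}e^{\cC/4}.
$$
This holds even if the target is promised to have finitely many components.
\item[(ii)] If
$m\ge4\varepsilon^{-2}\exp\big(\cC+2\sqrt{\cC\log(4/\varepsilon)}\big)$, then
Algorithm \ref{alg} satisfies
$$
\TV(\Law(x_J),\mu)\le\varepsilon,\qquad \Ebb|\widehat c/c_F-1|\le\varepsilon.
$$
Hence $N_\varepsilon(\Theta)\le m$, and also $N_{\rm nc}(\Theta)\le m$ when
$\varepsilon\le1/6$.
\end{itemize}
\end{theorem}

\begin{remark}
Algorithm \ref{alg} uses one nonadaptive batch of function values. On a convex set
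of centers, adaptivity, gradients, tempering and diffusion together can therefore
improve its exponent $\cC$ by a factor of at most $4+o(1)$ in the worst case.
\end{remark}

\begin{remark}\label{idea}
The lower bound starts from the identity
\begin{equation}\label{midpoint}
\sqrt{\varphi_y\varphi_{y'}}=\beta(y,y')\,\varphi_{(y+y')/2},\qquad
\beta(y,y')=e^{-\|y-y'\|_2^2/8}.
\end{equation}
Given $y_1,\ldots,y_M\in\Theta$, let
$u(x)=(\sqrt{\varphi_{y_j}(x)})_{j\le M}$. For a nonzero symmetric matrix $W$ with
nonnegative entries, $F_W(x)=u(x)^\top Wu(x)$ is an unnormalized Gaussian
mixture, and the product $Wu(x)$ answers a query at $x$. Diagonal entries give
heavy components, and off-diagonal entries give light components at midpoints.
We show that order $M$ products are needed to find one diagonal entry among random
off-diagonal entries. An inequality proved with the diffusion \eqref{sde} then
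shows that $M$ can be taken close to $e^{\cC/4}$.

The reduction also covers higher derivatives. By Leibniz's rule and the symmetry of
$W$, the products $W\partial^\alpha u(x)$, $|\alpha|\le d$, determine all
derivatives of $F_W$ at $x$ up to order $2d+1$. If a query returns all of these,
the lower bounds of this section remain true after division by $\binom{p+d}{d}$.
\end{remark}

Both exponents in Theorem \ref{th1} are attained.

\begin{theorem}\label{th2}
Fix $\varepsilon\in(0,1)$.
\begin{itemize}
\item[(i)] Let $\Theta=\{y\in\R^p:\|y\|_2\le R\}$, with $R\ge C_\varepsilon$ and
$p\ge R^4$. Then $(R^2-1)/2\le\cC(\Theta)\le R^2/2$ and
$$
c_\varepsilon R^{-1/2}e^{R^2/8}\le N_\varepsilon(\Theta)
\le C_\varepsilon R\,e^{R^2/8}.
$$
Thus $\log N_\varepsilon(\Theta)/\cC(\Theta)\to1/4$ as $R\to\infty$.
\item[(ii)] Let $\Theta=[0,R]\subset\R$. Then
$\log N_\varepsilon(\Theta)/\cC(\Theta)\to1$ as $R\to\infty$.
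\end{itemize}
\end{theorem}

\begin{remark}
The upper bound on $N_\varepsilon$ in (i) is taken from Vence-Nogueira
\cite{vence}, who showed that the dimension-free complexity of sampling from
$e^h\dd G$, over all $R$-Lipschitz $h$, has order $Re^{R^2/8}$. The hard functions
$h$ in that work vanish outside a hidden cap. Theorem \ref{th2} shows that the
same exponent is already forced by Gaussian mixtures, for which $h$ is convex and
real analytic.

The proof of (i) also shows that the sphere of radius $R$ has capacity at least
$(R^2-1)/2$ when $p\ge R^4$. By Proposition \ref{sphere}, convexity of $\Theta$
therefore cannot be dropped from Theorem \ref{th1}(i). Filling in the sphere raises
the cost from $\mathcal{O}_\varepsilon(R^2)$ to about $e^{R^2/8}$.
\end{remark}

We next return to the assumptions and the metric of \cite{jiao21}. For
$\sigma\in(0,1)$, let $\mathcal{M}_{p,\sigma}$ consist of the mixtures
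$$
\mu=\theta G+(1-\theta)\,\nu*N(0,\sigma^2\bI_p),\qquad \theta\in[1/2000,1],
$$
where $\nu$ is a finitely supported probability measure on $[-1,1]^p$. Since
$\sigma<1$, the ratio $f$ is the constant $\theta$ plus finitely many Gaussian
bumps. It is therefore bounded and satisfies (\textbf{A1}) and (\textbf{A2}).

\begin{theorem}\label{th3}
There is an absolute constant $p_0$ such that the following holds for $p\ge p_0$
and $\sigma\in(0,1)$. Suppose an algorithm makes $n$ exact value and gradient
queries to an unnormalized density, and its output $X$ satisfies
$$
W_2(\Law(X),\mu)\le\sqrt p/10\qquad\text{for every }\mu\in\mathcal{M}_{p,\sigma}.
$$
Then $n\ge e^{p/21}$. The same bound holds for estimating the single drift vector
$b(0,0)$ on this class within Euclidean distance $\sqrt p/4$, with probability at
least $2/3$.
\end{theorem}

\begin{remark}
Returning the origin already gives $W_2\le\sqrt{2p}$. Monte Carlo SFS makes $m/s$
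queries, so the constants in the bound
$\mathcal{O}(\sqrt{ps})+\mathcal{O}(\sqrt{p/m})$ must be exponential in $p$ in the
worst case over $\mathcal{M}_{p,\sigma}$. This is consistent with \cite{jiao21},
where they depend on $f$. Theorem \ref{th3} shows that no other discretization or
drift estimator avoids the exponential cost.
\end{remark}

\begin{remark}
Ge, Lee and Risteski \cite{glr} sample mixtures with a common covariance in time
polynomial in the dimension, the radius and the inverse of the smallest weight.
Their exponential lower bound concerns perturbed mixtures with unequal variances.
Our instances for Theorem \ref{th2}(i), with $p=\lceil R^4\rceil$, have $k\le M^2$
components and need order $M$ queries, while $p$ and $R$ are polylogarithmic in
$M$. Hence no sampler has cost polynomial in $p$, $R$ and $\log k$.

The lower bounds of \cite{xunprice,wangzhangscore} also use Gaussian mixtures, but
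with a different oracle, which gives scores at many noise levels and is allowed to
make errors. Matrix-vector products were used for sampling lower bounds in
\cite{chewi}, where the matrix is the $p\times p$ precision matrix of one Gaussian.
Our matrix is indexed by candidate centers and can be exponentially larger than
$p$. A nearly linear lower bound for estimating a trace, for bounded integer query
vectors, appears in \cite{sun}. We need arbitrary real query vectors.
\end{remark}

\section{Conclusion}\label{conclusion}

For identity-covariance Gaussian mixtures with arbitrarily many centers in a known
compact convex set of large capacity $\cC$, both sampling and estimating the
normalizing constant to fixed accuracy take $e^{\Theta(\cC)}$ exact queries. The
constant in the exponent lies asymptotically between $1/4$ and $1$, and for
sampling both ends occur. We have not determined this constant for each individual
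set. Our lower bounds also do not cover an oracle that reveals the exact normalizing
constant, or one that evaluates $Q_tf$ for $t>0$.

\appendix
\section{Appendix}\label{append}

We use the following standard facts about \eqref{sde}; see \cite{lehec}. Suppose
$\log f$ is smooth with bounded first and second derivatives. We do not require
$\int f\dd G=1$. Then $b$ is bounded and uniformly Lipschitz in $x$, and $X_1$ has
law proportional to $f\dd G$. The function $\psi=\log Q_{1-t}f$ solves
$\partial_t\psi+\frac12\Delta\psi+\frac12\|\nabla\psi\|_2^2=0$. It\^o's formula,
applied to $\nabla\psi$ and to $\psi$, shows that $b(X_t,t)$ is a martingale and
that
\begin{equation}\label{ito}
\Ebb\log f(X_1)=\log\Ebb f(Z)+\frac12\,\Ebb\int_0^1\|b(X_t,t)\|_2^2\dd t.
\end{equation}

\subsection{Proof of Proposition \ref{sphere}}

\begin{proof}
A Gaussian integration gives
$Q_{1-t}f(x)=\int\exp(x^\top y-t\|y\|_2^2/2)\dd\nu(y)$. On the sphere this equals
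$e^{(1-t)R^2/2}f(x)$. Hence $b(x,t)=\nabla\log f(x)=x+\nabla F(x)/F(x)$ and
$\|b\|_2\le R$. Put $b_t=b(X_t,t)$. We compare \eqref{sde} with the continuous
interpolation of \eqref{em} by Girsanov's theorem and use the martingale property:
$$
\KL(\mu\,\|\,\Law(Y_{t_K}))
\le\frac12\sum_{k=0}^{K-1}\int_{t_k}^{t_{k+1}}\Ebb\|b_t-b_{t_k}\|_2^2\dd t
\le\frac s2\sum_{k=0}^{K-1}\Ebb\|b_{t_{k+1}}-b_{t_k}\|_2^2\le\frac{sR^2}{2}.
$$
The claim follows from Pinsker's inequality.
\end{proof}

\subsection{Preliminary lemmas on the capacity}

The first lemma is a consequence of W.-K. Chen's convexity theorem for Gaussian
logarithmic moment generating functions \cite{chen}. We give a direct proof by
rescaling the F\"ollmer drift, in the manner of \cite{lehec}.

\begin{lemma}\label{renyi}
Let $q=q_\pi$ with $\pi$ compactly supported. For all $y\in\R^p$ and all real
$\lambda\le1$,
$$
\int q^\lambda\varphi_y^{1-\lambda}\dd x
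\le\exp\big(-\lambda(1-\lambda)\,\KL(\varphi_y\,\|\,q)\big).
$$
\end{lemma}

\begin{proof}
We may assume $\lambda\ne0$. The function
\begin{equation}\label{hdef}
h(z)=\log\frac{q(y+z)}{\varphi_y(y+z)}
=\log\int\exp\left(z^\top(y'-y)-\tfrac12\|y'-y\|_2^2\right)\dd\pi(y')
\end{equation}
is smooth and convex, with bounded first and second derivatives. We have
$\Ebb e^{h(Z)}=1$ and $\Ebb h(Z)=-\KL(\varphi_y\|q)$, and the integral to be
bounded is $\Ebb e^{\lambda h(Z)}$. Run \eqref{sde} with $f=e^{\lambda h}$, and put
$$
b_t=b(X_t,t),\qquad A=\int_0^1b_t\dd t,\qquad
H=\frac12\,\Ebb\int_0^1\|b_t\|_2^2\dd t.
$$
By \eqref{ito},
\begin{equation}\label{r1}
\log\Ebb e^{\lambda h(Z)}=\lambda\,\Ebb h(B_1+A)-H.
\end{equation}
Girsanov's theorem for the bounded drift $b_t/\lambda$ gives
$$
\Ebb\exp\left(h(B_1+A/\lambda)-\frac1\lambda\int_0^1b_t^\top\dd B_t
-\frac1{2\lambda^2}\int_0^1\|b_t\|_2^2\dd t\right)=\Ebb e^{h(Z)}=1.
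$$
By Jensen's inequality,
\begin{equation}\label{r2}
\Ebb h(B_1+A/\lambda)\le H/\lambda^2.
\end{equation}
Now $B_1+A=(1-\lambda)B_1+\lambda(B_1+A/\lambda)$. A convex function lies below a
chord between its endpoints and above its extension outside them. Thus, both for
$0<\lambda\le1$ and for $\lambda<0$,
$$
\lambda h(B_1+A)\le\lambda(1-\lambda)h(B_1)+\lambda^2h(B_1+A/\lambda).
$$
Take expectations and use \eqref{r1} and \eqref{r2}. The terms in $H$ cancel,
leaving $\log\Ebb e^{\lambda h(Z)}\le\lambda(1-\lambda)\Ebb h(Z)$.
\end{proof}

Parts (i) and (ii) of the next lemma are classical \cite{kemperman}. In the
language of coding theory \cite{gallager}, part (iii) says that the cutoff rate is
at least half the capacity.

\begin{lemma}\label{capacity}
Let $\Theta$ be compact and $\cC=\cC(\Theta)$.
\begin{itemize}
\item[(i)] For every probability density $q$, we have
$\cC\le\sup_{y\in\Theta}\KL(\varphi_y\|q)$.
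\item[(ii)] A maximizer $\pi_*$ exists, and $\KL(\varphi_y\|q_*)\le\cC$ for all
$y\in\Theta$.
\item[(iii)] Some $\pi\in\mathcal{P}(\Theta)$ satisfies
$\iint\beta(y,y')\dd\pi(y)\dd\pi(y')\le e^{-\cC/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from the identity
\begin{equation}\label{golden}
\int\KL(\varphi_y\|q)\dd\pi(y)=I(\pi)+\KL(q_\pi\|q).
\end{equation}

For (ii), let $D$ be the diameter of $\Theta$. For $y\in\Theta$ and
$\pi\in\mathcal{P}(\Theta)$, the function \eqref{hdef} satisfies
$|h(z)|\le D\|z\|_2+D^2/2$. By dominated convergence, $\KL(\varphi_y\|q_\pi)$ is
jointly continuous on the compact space $\Theta\times\mathcal{P}(\Theta)$. Hence
$I$ is continuous and attains its maximum. For
$\pi_a=(1-a)\pi_*+a\delta_y$ with $0<a<1$, \eqref{golden} gives
$$
\cC\ge I(\pi_a)\ge(1-a)\cC+a\,\KL(\varphi_y\|q_{\pi_a}).
$$
So $\KL(\varphi_y\|q_{\pi_a})\le\cC$, and we let $a\to0$.

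For (iii), let $\pi$ minimize the double integral, and let $\mathcal{E}>0$ be the
minimum. Differentiating along $(1-a)\pi+a\delta_y$ at $a=0$ shows that
$\int\beta(y,y')\dd\pi(y')\ge\mathcal{E}$ for every $y\in\Theta$. By
\eqref{midpoint},
$$
q=\frac1{\mathcal{E}}\left(\int\sqrt{\varphi_{y'}}\dd\pi(y')\right)^2
=\frac1{\mathcal{E}}\iint\beta(y',y'')\,\varphi_{(y'+y'')/2}\dd\pi(y')\dd\pi(y'')
$$
is a Gaussian mixture density with compactly supported mixing measure. Lemma
\ref{renyi} with $\lambda=1/2$ gives, for $y\in\Theta$,
$$
e^{-\KL(\varphi_y\|q)/4}\ge\int\sqrt{q\varphi_y}\dd x
=\mathcal{E}^{-1/2}\int\beta(y,y')\dd\pi(y')\ge\mathcal{E}^{1/2}.
$$
Part (i) now yields $\cC\le2\log(1/\mathcal{E})$.
\end{proof}

\subsection{Preliminary lemmas for the lower bounds}

Let $M\ge2$, and let $e_1,\ldots,e_M$ be the standard basis of $\R^M$. Let $\cH$ be
the Euclidean space of symmetric $M\times M$ matrices with zero diagonal, with norm
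$\|T\|^2=\sum_{j<l}T_{jl}^2$. For a subspace $U\subset\R^M$, define
$$
\rho_i(U)=\inf\left\{\|T\|:\ T\in\cH,\ Tv=e_ie_i^\top v\text{ for all }v\in U\right\},
$$
with $\inf\emptyset=\infty$. This is the cost of imitating the $i$th diagonal entry
on $U$ by off-diagonal entries. It is nondecreasing in $U$. The next proof uses the
device of bounding leverage scores on a random half of the coordinates, as in
\cite{cohen}.

\begin{lemma}\label{imitate}
If $\dim U\le n$, then $\sum_{i=1}^M\min\{\rho_i(U)^2,1\}\le5n$.
\end{lemma}

\begin{proof}
For $A\subset\{1,\ldots,M\}$, let $P_A$ be the orthogonal projection onto
$\{v\mathbf{1}_A:v\in U\}$, where $v\mathbf{1}_A$ is $v$ with its coordinates
outside $A$ set to zero. Put $\tau_i(A)=(P_A)_{ii}$, so that
$\sum_{i\in A}\tau_i(A)\le n$. If $i\in A$ and $\tau_i(A)<1$, the vector
\begin{equation}\label{wdef}
w=\frac{e_i-P_Ae_i}{1-\tau_i(A)}
\end{equation}
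is supported in $A$ and orthogonal to $U$. It satisfies $w_i=1$ and
$\|w\|_2^2=1/(1-\tau_i(A))$.

Let $A$ be a uniformly random subset, and put
$$
r_i=\tau_i(A\cup\{i\})+\tau_i(A^c\cup\{i\}).
$$
The set $A\cup\{i\}$ is independent of the event $\{i\in A\}$. Therefore
$$
\sum_i\Ebb\,\tau_i(A\cup\{i\})=2\,\Ebb\sum_{i\in A}\tau_i(A)\le2n.
$$
The same holds for $A^c$, so $\sum_i\Ebb r_i\le4n$.

Suppose $r_i\le4/5$. Let $w$ and $w'$ be the vectors \eqref{wdef} for $A\cup\{i\}$
and $A^c\cup\{i\}$. Their supports meet only at $i$. Hence
$$
T=e_ie_i^\top-\tfrac12\left(w{w'}^\top+w'w^\top\right)
$$
belongs to $\cH$. Since $w,w'\perp U$, it agrees with $e_ie_i^\top$ on $U$. For
$j\ne l$, at most one of $w_jw'_l$ and $w'_jw_l$ is nonzero, so
$$
\|T\|^2=\frac{\|w\|_2^2\|w'\|_2^2-1}{4}
\le\frac14\left(\frac1{1-r_i}-1\right)\le\frac54r_i.
$$
Thus $\min\{\rho_i(U)^2,1\}\le5r_i/4$, and this is trivially true when $r_i>4/5$.
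Take expectations and sum over $i$.
\end{proof}

The next lemma allows $U$ to be chosen adaptively. Conditioning a Gaussian matrix
on earlier products is a standard step in matrix-vector lower bounds; see, for
example, \cite{jiang}. Here the diagonal carries no noise, so we combine this step
with a stopping rule.

\begin{lemma}\label{matvec}
Let $\Xi$ be a standard Gaussian element of $\cH$, and let $\overline W$ be a fixed
known matrix. Put
$$
W^{(0)}=\overline W+\Xi,\qquad W^{(i)}=W^{(0)}+e_ie_i^\top\quad(1\le i\le M).
$$
Consider a randomized algorithm that observes at most $n$ products $Wv_k$, with
$v_k\in\R^M$ chosen adaptively. Let $P_i$ be the law of its output when
$W=W^{(i)}$, averaged over $\Xi$. Then
$$
\frac1M\sum_{i=1}^M\TV(P_i,P_0)\le4\sqrt{n/M}.
$$
\end{lemma}

\begin{proof}
We may subtract $\overline Wv_k$ from each reply and so assume $\overline W=0$. By
convexity of total variation, we may also fix the algorithm's random seed, and we
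may assume that it asks for exactly $n$ products. Put
$U_k=\mathrm{span}(v_1,\ldots,v_k)$ and
$$
a_i=\Ebb_0\min\{\rho_i(U_n)^2,1\},
$$
where $\Ebb_0$ refers to the run on $W^{(0)}$. Lemma \ref{imitate} gives
$\sum_ia_i\le5n$.

Fix $i$. Modify the algorithm so that it aborts, before asking for $Wv_k$, if
$\rho_i(U_k)>1$. For each executed step $k$, let $\Pi_k$ be the orthogonal
projection of $\cH$ onto
$$
\cL_k=\{T\in\cH:Tv=0\text{ for all }v\in U_k\}^\perp,
$$
and let $T_k$ be the minimizer defining $\rho_i(U_k)$. Set $\cL_0=\{0\}$, $\Pi_0=0$
and $T_0=0$. The spaces $\cL_k$ increase with $k$. The feasible set for
$\rho_i(U_k)$ is $T_k+\cL_k^\perp$, and $T_k\in\cL_k$. Since $T_k$ is also feasible
at step $k-1$, we have $\Pi_{k-1}T_k=T_{k-1}$. Hence $T_k-T_{k-1}$ lies in
$\cL_k\cap\cL_{k-1}^\perp$.

Define
$$
O_k=\begin{cases}
(\Pi_k-\Pi_{k-1})\Xi&\text{in the run on }W^{(0)},\\
(\Pi_k-\Pi_{k-1})\Xi+T_k-T_{k-1}&\text{in the run on }W^{(i)}.
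\end{cases}
$$
We have $(\Pi_k\Xi)v_k=\Xi v_k$ and $T_kv_k=e_ie_i^\top v_k$. So in both runs the
$k$th reply equals $(O_1+\cdots+O_k)v_k$. It follows that $v_k$, $\Pi_k$, $T_k$ and
the decision to abort are the same functions of $O_1,\ldots,O_{k-1}$ in both runs.
Likewise, the output is the same function of the whole sequence $(O_k)$.

In either run, given $O_1,\ldots,O_{k-1}$, the matrix $\Xi-\Pi_{k-1}\Xi$ is standard
Gaussian on $\cL_{k-1}^\perp$. This follows by induction: its components in
$\cL_k\cap\cL_{k-1}^\perp$ and in $\cL_k^\perp$ are conditionally independent, and
$O_k$ reveals only the first. Thus the two conditional laws of $O_k$ are Gaussians
with identity covariance on the same subspace, with means $0$ and $T_k-T_{k-1}$.

Let $\widetilde P_0$ and $\widetilde P_i$ be the output laws of the modified
algorithm, with aborting counted as a separate output. Let $k_*$ be the number of
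executed steps. The chain rule and the orthogonality of the increments give
$$
\KL(\widetilde P_0\|\widetilde P_i)
\le\frac12\,\Ebb_0\sum_{k\le k_*}\|T_k-T_{k-1}\|^2
=\frac12\,\Ebb_0\,\rho_i(U_{k_*})^2\le\frac{a_i}2.
$$
By Pinsker's inequality, $\TV(\widetilde P_0,\widetilde P_i)\le\sqrt{a_i}/2$. The
run on $W^{(0)}$ aborts with probability at most $a_i$. For any measurable set $E$
of outputs of the original algorithm, we conclude that
$$
P_0(E)\le\widetilde P_0(E)+a_i\le\widetilde P_i(E)+\tfrac12\sqrt{a_i}+a_i
\le P_i(E)+\tfrac32\sqrt{a_i}.
$$
By the Cauchy-Schwarz inequality, the average of $\TV(P_i,P_0)$ is at most
$\frac32\sqrt{5n/M}\le4\sqrt{n/M}$.
\end{proof}

\begin{lemma}\label{code}
Suppose $\Theta$ contains $y_1,\ldots,y_M$ and all their pairwise midpoints. Put
$$
S=\sum_{j\ne l}\beta(y_j,y_l),\qquad \eta=6S\sqrt{\log M}+\frac2M.
$$
Then $N_\varepsilon(\Theta)\ge M(1-\varepsilon-\eta)_+^2/16$. If $\eta\le1/10$, then
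also $N_{\rm nc}(\Theta)\ge M/300$. Both bounds hold for targets with at most $M^2$
components.
\end{lemma}

\begin{proof}
Let $\kappa=\sqrt{6\log M}$. In Lemma \ref{matvec}, take $\overline W\in\cH$ with all
off-diagonal entries equal to $\kappa$. With $u$ as in Remark \ref{idea},
\eqref{midpoint} gives
\begin{equation}\label{FW}
F_W=u^\top Wu=\sum_jW_{jj}\,\varphi_{y_j}
+\sum_{j\ne l}W_{jl}\,\beta(y_j,y_l)\,\varphi_{(y_j+y_l)/2}.
\end{equation}
Since $\partial_kF_W=2(\partial_ku)^\top Wu$, a query at $x$ is answered by the one
product $Wu(x)$. Lemma \ref{matvec} therefore applies to every $n$-query algorithm
run on $F_W$.

The event $\mathcal{A}=\{\max_{j<l}|\Xi_{jl}|<\kappa\}$ satisfies
$\Pbb(\mathcal{A}^c)\le M^2e^{-\kappa^2/2}=1/M$. On $\mathcal{A}$, all off-diagonal
entries lie in $(0,2\kappa)$. Then each $F_{W^{(i)}}$, $0\le i\le M$, is an
admissible input, and the second sum in \eqref{FW} has mass at most $2\kappa S$. For
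$i\ge1$, the target is consequently within total variation distance $2\kappa S$ of
$N(y_i,\bI_p)$.

The sets $D_i=\{\varphi_{y_i}>\varphi_{y_j}\text{ for all }j\ne i\}$ are disjoint,
and
$$
\int_{D_i^c}\varphi_{y_i}\dd x
\le\sum_{j\ne i}\int\sqrt{\varphi_{y_i}\varphi_{y_j}}\dd x
=\sum_{j\ne i}\beta(y_i,y_j).
$$
A sampler with error at most $\varepsilon$ thus satisfies
$$
\frac1M\sum_iP_i(D_i)\ge1-\frac SM-2\kappa S-\varepsilon-\frac1M,
\qquad\frac1M\sum_iP_0(D_i)\le\frac1M.
$$
Since $2\kappa+1/M\le6\sqrt{\log M}$, Lemma \ref{matvec} gives
$1-\varepsilon-\eta\le4\sqrt{n/M}$. This proves the first bound.

For the second bound, note that on $\mathcal{A}$ the mass of $F_{W^{(0)}}$ is at most
$\eta\le1/10$, while that of $F_{W^{(i)}}$ is at least $1$ for $i\ge1$. A successful
estimator is therefore at least $1/2$ with probability at most $1/3+1/M$ under $P_0$,
and with probability at least $2/3-1/M$ under each $P_i$. Hence
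$4\sqrt{n/M}\ge1/3-1/10$, which gives $n\ge M/300$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

\begin{proof}
(i) Put $\eta_0=\min\{(1-\varepsilon)/2,1/10\}$ and
$$
M=\left\lfloor\sqrt{\eta_0/6}\;\cC^{-1/4}e^{\cC/4}\right\rfloor.
$$
Choose $C_\varepsilon\ge1$ so that $\cC\ge C_\varepsilon$ implies $M\ge4/\eta_0$. Draw
$y_1,\ldots,y_M$ independently from the measure in Lemma \ref{capacity}(iii). Then
$\Ebb S\le M^2e^{-\cC/2}\le\eta_0/(6\sqrt{\cC})$. Fix a realization with
$S\le\eta_0/(6\sqrt{\cC})$. As $\log M\le\cC/4$, we obtain
$\eta\le\eta_0/2+\eta_0/2=\eta_0$. The midpoints belong to $\Theta$ by convexity, so
Lemma \ref{code} gives
$$
N_\varepsilon(\Theta)\ge\frac{(1-\varepsilon)^2M}{64},\qquad
N_{\rm nc}(\Theta)\ge\frac M{300}.
$$

(ii) If $\cC=0$, then $q_\nu=q_*$ by Lemma \ref{capacity}(ii), and there is no error.
Otherwise put $\delta=\varepsilon/4$, $\ell=\log(1/\delta)$ and
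$\Lambda=\exp(\cC+2\sqrt{\cC\ell})$. For $y\in\Theta$ and $r>0$, Markov's inequality,
Lemma \ref{renyi} with $\lambda=-r$, and Lemma \ref{capacity}(ii) give
$$
\int_{\{\varphi_y>\Lambda q_*\}}\varphi_y\dd x
\le\Lambda^{-r}e^{r(1+r)\cC}=\exp\big(r^2\cC-2r\sqrt{\cC\ell}\big).
$$
For $r=\sqrt{\ell/\cC}$ the right side equals $\delta$. By convexity of the positive
part,
\begin{equation}\label{trunc}
\int(q_\nu-\Lambda q_*)_+\dd x
\le\iint(\varphi_y-\Lambda q_*)_+\dd x\dd\nu(y)\le\delta.
\end{equation}

We finish with the usual truncation of importance weights; compare
\cite{chatterjee}. Let $w=q_\nu/q_*$ and $\overline w=\min\{w,\Lambda\}$. Under $q_*$,
the mean of $w$ is $1$, and that of $w-\overline w$ is at most $\delta$ by
\eqref{trunc}. By symmetry and Jensen's inequality, the density of $x_J$ with respect
to $q_*$ is
$$
\Ebb\,\frac{m\,w(x)}{w(x)+\sum_{j=2}^mw(x_j)}
\ge\frac{m\,w(x)}{w(x)+m}\ge\frac{m}{\Lambda+m}\,\overline w(x).
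$$
The last expression is also at most $w(x)$. The two laws therefore have common mass at
least $(1-\delta)m/(\Lambda+m)$, and
$$
\TV(\Law(x_J),\mu)\le\delta+\Lambda/m\le\varepsilon.
$$
Finally, $\widehat c/c_F=m^{-1}\sum_jw(x_j)$, and $\overline w$ has variance at most
$\Lambda$ under $q_*$. Hence
$\Ebb|\widehat c/c_F-1|\le\sqrt{\Lambda/m}+2\delta\le\varepsilon$. The claim about
$N_{\rm nc}$ follows from Markov's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}

\begin{proof}
(i) Lemma \ref{capacity}(i) with $q=\varphi_0$ gives $\cC(\Theta)\le R^2/2$. Let $\pi$
be uniform on the sphere of radius $R$, and let $Y,Y'$ be independent with law $\pi$.
By \eqref{golden} and Jensen's inequality,
$$
I(\pi)=\frac{R^2}2-\KL(q_\pi\|\varphi_0)
\ge\frac{R^2}2-\log\int\frac{q_\pi^2}{\varphi_0}\dd x
=\frac{R^2}2-\log\Ebb e^{Y^\top Y'}\ge\frac{R^2}2-\frac{R^4}{2p}.
$$
The last step holds because a coordinate of a uniform unit vector is symmetric, with
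even moments at most those of $N(0,1/p)$. This proves the capacity estimate, and
Theorem \ref{th1}(i) gives the lower bound on $N_\varepsilon(\Theta)$.

For the upper bound we use \cite[Theorem 1]{vence}. It gives an absolute constant $A_0$
such that, in every dimension, an exact sample from the law proportional to $e^h\dd G$
can be drawn with at most $A_0(1+L)e^{L^2/8}$ evaluations of $h$ in expectation,
whenever $h$ is $L$-Lipschitz and $L$ is known. Apply this to $h=\log(F/\varphi_0)$. Its
gradient is an average of points of $\Theta$, so we may take $L=R$. By Markov's
inequality, stopping after $\lceil A_0(1+R)e^{R^2/8}/\varepsilon\rceil$ queries changes
the output law by at most $\varepsilon$.

(ii) Take $M=\lfloor R/(8\sqrt{\log R})\rfloor$ and $y_j=8j\sqrt{\log R}$ for
$1\le j\le M$. For large $R$ we have $S\le M^2R^{-8}\le R^{-6}$, so $\eta\to0$. Lemma
\ref{code} gives $N_\varepsilon([0,R])\ge c_\varepsilon R/\sqrt{\log R}$. Every law on
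$[0,R]$ has variance at most $R^2/4$. Since a Gaussian maximizes entropy for a given
variance,
$$
\cC([0,R])\le\tfrac12\log(1+R^2/4)\le\log R\qquad(R\ge2).
$$
The lower limit of the ratio is thus at least $1$. Theorem \ref{th1}(ii) shows that
$\cC([0,R])\to\infty$ and that the upper limit is at most $1$.
\end{proof}

\subsection{Proof of Theorem \ref{th3}}

\begin{proof}
By Hoeffding's inequality, a Hamming ball of radius $p/4$ contains at most a fraction
$e^{-p/8}$ of $\{-1,1\}^p$. We can therefore choose $M=\lfloor e^{p/20}\rfloor$ points
$y_j\in\{-1,1\}^p$ greedily, with $\|y_j-y_l\|_2^2\ge p$ for $j\ne l$.

Use the matrices $W^{(i)}$ and the event $\mathcal{A}$ from the proof of Lemma
\ref{code}, but let $u_j$ be the square root of the density of
$N(y_j,\sigma^2\bI_p)$. Give the algorithm the function
$$
F=u^\top Wu+10^{-3}\varphi_0.
$$
The added term is known, so each query still costs one product. Formula \eqref{FW} holds
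with components of covariance $\sigma^2\bI_p$ and with $\beta(y_j,y_l)$ replaced by
$\exp(-\|y_j-y_l\|_2^2/(8\sigma^2))\le e^{-p/8}$. On $\mathcal{A}$, the midpoint
components have total mass at most $2\kappa M^2e^{-p/8}$, which is below $10^{-3}$ for
large $p$.

Fix $\Xi\in\mathcal{A}$ and $i\ge1$. The target $\mu$ then belongs to
$\mathcal{M}_{p,\sigma}$, and the component centered at $y_i$ has weight at least
$1-1/500$. All component means lie in a cube of diameter $2\sqrt p$. Hence the mean
$\overline x$ of $\mu$ satisfies $\|\overline x-y_i\|_2\le\sqrt p/100$. Also
$\int\|x\|_2^2\dd\mu\le2p$.

Gaussian integration by parts gives $b(0,0)=\overline x$. For any estimate within
$\sqrt p/4$ of this vector, the nearest point among $y_1,\ldots,y_M$ is $y_i$.

Suppose instead that $W_2(\Law(X),\mu)\le\sqrt p/10$. Then
$\|\Ebb X-\overline x\|_2\le\sqrt p/10$ and $\Ebb\|X\|_2^2\le4p$. By Chebyshev's
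inequality, the average of $1000$ independent runs on the same input is within
$\sqrt p/4$ of $\Ebb X$ with probability at least $0.9$. On that event it is within
$0.36\sqrt p$ of $y_i$, so the nearest point is again $y_i$.

In both cases we obtain an algorithm that uses at most $1000n$ products and outputs an
index, with $P_i(\{i\})\ge2/3-1/M$ for every $i\ge1$. Since
$M^{-1}\sum_iP_0(\{i\})\le1/M$, Lemma \ref{matvec} gives
$$
\frac23-\frac2M\le4\sqrt{\frac{1000n}{M}}.
$$
Thus $n$ is at least an absolute constant times $M$, and $n\ge e^{p/21}$ for large $p$.
\end{proof}

\end{document}
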